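\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L_2(\O)}}
\def\HO{{H^1(\O)}}
\def\HOz{{H^1_0(\O)}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\Vg{V^{\rm geo}}
\def\Vl{V^{\rm lay}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Poisson control on polytopes]
{An $hp$ finite element method for Poisson control on polytopes:
relative errors uniform in the regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct an $hp$ finite element method for the Karush-Kuhn-Tucker system of
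distributed Poisson control on a Lipschitz polytope in $\mathbb{R}^d$, $d\geq2$.
For every nonzero target that is analytic on each closed simplex of a fixed
triangulation, we prove that the relative $L_2$ and $H^1$ errors of the state and
the control can be reduced to $\epsilon$ with $O(|\log\epsilon|^{2d})$ unknowns,
uniformly in the regularization parameter $\beta\in(0,1]$.
The main tool is an analytic regularity estimate that is independent of $\beta$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Intro}
Let $\O\subset\mathbb{R}^d$ ($d\geq 2$) be a bounded Lipschitz polytope, convex or
not, and let $\cT_0$ be a fixed conforming simplicial triangulation of $\O$.
Given a real target $y_d\in\LT$ and $\beta\in(0,1]$, we minimize
\begin{equation}\label{eq:OCP}
 \frac12\|y-y_d\|_\LT^2+\frac\beta2\|u\|_\LT^2
\end{equation}
over all $(y,u)\in\HOz\times\LT$ with $-\Delta y=u$.
The optimal control is $\bar u=-\beta^{-1}\bar p$, where the adjoint state
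$\bar p\in\HOz$ and the optimal state $\bar y\in\HOz$ solve
\begin{subequations}\label{eq:KKT}
\begin{alignat}{2}
 (\nabla\bar p,\nabla q)-(\bar y,q)&=-(y_d,q)&\qquad&\forall\,q\in\HOz,\\
 (\bar p,v)+\beta(\nabla\bar y,\nabla v)&=0&\qquad&\forall\,v\in\HOz.
\end{alignat}
\end{subequations}
Here $(\cdot,\cdot)$ is the $L_2$ inner product.

Brenner, Liu and Sung \cite{BLS} proved that on convex domains a $W$-cycle for the
$P_1$ discretization of \eqref{eq:KKT}, with enough smoothing steps, converges
uniformly in $\beta$. Other robust multigrid methods are analyzed in \cite{SSZ,TZ}.
These results control the work per unknown. They do not control the number of
unknowns, and it is observed in \cite[Section~2.4]{BLS} that the relative errors
\begin{equation}\label{eq:Four}
 \frac{\|\bar y-y_h\|_\LT}{\|\bar y\|_\LT},\quad
 \frac{|\bar y-y_h|_\HO}{|\bar y|_\HO},\quad
 \frac{\|\bar p-p_h\|_\LT}{\|\bar p\|_\LT},\quad
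 \frac{|\bar p-p_h|_\HO}{|\bar p|_\HO}
\end{equation}
of the discrete solution deteriorate as $\beta\downarrow0$. The last two quotients
are also the relative errors of the control. Isotropic adaptivity does not remove
the difficulty. If a piecewise smooth target has a jump or a kink, or does not
vanish on $\p\O$, then elements of fixed degree on a shape regular mesh cannot
approximate the control well with fewer than $c\beta^{-(d-1)/4}$ simplices
(Theorem~\ref{thm:Isotropic}).

Our goal is to make the total cost of a given relative accuracy independent of
$\beta$. Call a function \emph{piecewise analytic} if its restriction to each
$T\in\cT_0$ extends analytically to a neighborhood of the closed simplex. No
continuity or boundary condition is required. For every nonzero piecewise analytic
target we show that all four quotients in \eqref{eq:Four} can be made smaller than
$\epsilon$ with
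\begin{equation*}
 O(|\log\epsilon|^{2d})\ \text{unknowns}\quad\text{and}\quad
 O(|\log\epsilon|^{6d})\ \text{operations}
\end{equation*}
(Theorem~\ref{thm:Main}). The constants depend on $\cT_0$ and $y_d$, but not on
$\beta\in(0,1]$. Operations are counted in exact arithmetic, starting from a
piecewise polynomial approximation of the data that does not depend on $\beta$.
Targets with finite piecewise Sobolev regularity are treated in
Theorem~\ref{thm:Relative}.

The analysis rests on a commutative group of piecewise projective maps of $\O$,
obtained by rescaling the barycentric coordinates of $\cT_0$. The system
\eqref{eq:KKT} stays uniformly stable when the scaling factors become slightly
complex. Hence the solution is analytic in the logarithms of the barycentric
coordinates, in a tube whose width is independent of $\beta$. This single fact
covers the layers and the singularities along faces of all dimensions. Complex
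deformations are a classical way to prove analyticity (cf.\ dilation analyticity
\cite{AC}, the parameter trick \cite{Angenent} and shape holomorphy \cite{CSZ}).
Our contribution to this technique is the choice of the group.

The closest earlier results concern the scalar reaction-diffusion equation.
Exponential convergence uniform in the diffusion parameter is known on intervals
\cite{SS} and on two-dimensional domains with corners \cite{Melenk,BMS}. In two
dimensions it also holds \cite{FM} in balanced norms, which detect the layers
\cite{LS}. On three-dimensional polyhedra, analytic regularity \cite{CDN} and
exponential convergence \cite{SchSch} have been established for problems without a
small parameter. We are not aware of a parameter-uniform exponential estimate on
general polytopes with $d\geq3$, and our proof provides one for the scalar equation
as well (Remark~\ref{rem:Scalar}). For \eqref{eq:OCP}, the robust estimates in
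\cite{LLSY} take $\beta=h^4$ and measure the distance from the discrete state to the
target, whereas here $\beta$ is prescribed and the optimal control is approximated.

Section~\ref{sec:Continuous} determines the size of the solution, and
Section~\ref{sec:Method} defines the method. Regularity is proved in
Section~\ref{sec:Regularity} and converted into approximation properties in
Section~\ref{sec:Approximation}. The main theorems are in
Section~\ref{sec:Convergence}, and Section~\ref{sec:Conclusions} discusses their
limitations.

We write $A\lesssim B$ for $A\leq CB$, and $A\approx B$ if the reverse inequality
also holds. Unless other dependencies are stated, the positive constants $c$ and
$C$ depend only on $\cT_0$. They never depend on $\beta$ or on the degrees $n$ and
$k$ used below.

\section{The Continuous Problem}\label{sec:Continuous}
\subsection{A Complex Formulation}
Let $\delta=\beta^{1/4}$ and $\omega\in\{1,i\}$. For complex-valued functions set
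\begin{equation*}
 \cB(w,v)=\omega\delta^2(\nabla w,\nabla v)+(w,v),\qquad
 \|v\|_\beta^2=\|v\|_\LT^2+\delta^2\|\nabla v\|_\LT^2 .
\end{equation*}
This is the energy norm of \cite{BLS}. Gradients of piecewise $H^1$ functions are
taken piecewise. Clearly
\begin{equation}\label{eq:Coercive}
 |\cB(w,v)|\leq\|w\|_\beta\|v\|_\beta\quad\text{and}\quad
 |\cB(v,v)|\geq2^{-\frac12}\|v\|_\beta^2 .
\end{equation}
For $f\in\LT$ let $w=\cR f\in\HOz$ be the solution of
\begin{equation}\label{eq:Complex}
 \cB(w,v)=(f,v)\qquad\forall\,v\in\HOz.
\end{equation}
It follows from \eqref{eq:Coercive} that Galerkin solutions of \eqref{eq:Complex}
are quasi-optimal in $\|\cdot\|_\beta$ with constant $\sqrt2$, and that
\begin{equation}\label{eq:Residual}
 \|\cR f-v\|_\beta\leq\sqrt2\sup_{\varphi\in\HOz}
 \frac{|\cB(v,\varphi)-(f,\varphi)|}{\|\varphi\|_\beta}\qquad\forall\,v\in\HOz.
\end{equation}

The choice $\omega=1$ gives the reaction-diffusion equation. The choice $\omega=i$
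gives the familiar complex form of \eqref{eq:KKT}:
\begin{equation*}
 \cR y_d=\bar y+i\tilde p,\qquad\text{where}\quad\tilde p=\delta^{-2}\bar p .
\end{equation*}
If $A=-\Delta$ denotes the Dirichlet Laplacian on $\LT$, then
$\cR=(1+\omega\delta^2A)^{-1}$ and
\begin{equation}\label{eq:Spectral}
 \bar y=(1+\beta A^2)^{-1}y_d,\qquad \bar u=A\bar y,\qquad
 \tilde p=-\delta^2A\bar y .
\end{equation}

\subsection{Upper Bounds}
Let $H^j(\cT_0)$ be the space of functions that belong to $H^j(T)$ for every
$T\in\cT_0$. We put
\begin{equation*}
 X_0=H^1(\cT_0),\qquad X_1=H^2(\cT_0)\cap\HOz,
\end{equation*}
and give $X_m$ the norm of $H^{m+1}(\cT_0)$. On a fixed simplex
$T\subset\bar\O$, the multiplicative trace inequality yields
\begin{equation}\label{eq:Trace}
 \|\varphi\|_{L_2(\p T)}\lesssim\delta^{-\frac12}\|\varphi\|_\beta
 \qquad\forall\,\varphi\in\HOz.
\end{equation}

\begin{lemma}\label{lem:Upper}
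For $m\in\{0,1\}$ and $f\in X_m$ we have
$\|\cR f-f\|_\beta\lesssim\delta^{m+\frac12}\|f\|_{X_m}$.
\end{lemma}
\begin{proof}
For $m=0$ define $v\in\HOz$ by $v=f\min(1,\dist(\cdot,\p T)/\delta)$ on each $T$.
The $L_2$ norm of $f$ on the part of $T$ within distance $\delta$ of $\p T$ is at
most $C\delta^{1/2}\|f\|_{H^1(T)}$. Hence
$\|v-f\|_\beta+\delta|v|_\HO\lesssim\delta^{1/2}\|f\|_{X_0}$, and the claim follows
from \eqref{eq:Residual}.

For $m=1$ take $v=f$ in \eqref{eq:Residual}. Integration by parts on each $T$ and
\eqref{eq:Trace} give
$\delta^2|(\nabla f,\nabla\varphi)|\lesssim\delta^{3/2}\|f\|_{X_1}\|\varphi\|_\beta$.
\end{proof}

\subsection{Lower Bounds}
In this subsection $\omega=i$. We say that a real target is
\begin{itemize}
\item of \emph{type $0$} if $y_d\in X_0\setminus\HOz$,
\item of \emph{type $1$} if $y_d\in X_1\setminus H^2(\O)$,
\item of \emph{type $2$} if $0\neq y_d\in H^2(\O)\cap\HOz$.
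\end{itemize}
Every nonzero real function in $H^2(\cT_0)$ has exactly one type. A target of
type~$0$, extended by zero, jumps across some facet (face of dimension $d-1$) of
$\cT_0$. For a target of type~$1$, the normal derivative jumps across some interior
facet.

\begin{lemma}\label{lem:Lower}
Let $y_d\neq0$. There exists $c>0$, depending on $y_d$, such that
\begin{alignat}{2}
 \min(\|\bar y\|_\LT,|\bar y|_\HO)&\geq c,\label{eq:Lower1}\\
 \min(\|\tilde p\|_\LT,\delta|\tilde p|_\HO)&\geq c\,\delta^{m+\frac12}
 &\qquad&\text{if $y_d$ has type $m\in\{0,1\}$},\label{eq:Lower2}\\
 |\bar y|_\HO&\geq c\,\delta^{-\frac12}
 &\qquad&\text{if $y_d$ has type $0$}.\label{eq:Lower3}
\end{alignat}
\end{lemma}
\begin{proof}
Constants in this proof may depend on $y_d$. By \eqref{eq:Spectral} we have
$\|\bar y\|_\LT\geq\|(1+A^2)^{-1}y_d\|_\LT>0$. This and the Friedrichs inequality
give \eqref{eq:Lower1}. All the norms in the lemma are positive continuous
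functions of $\delta\in(0,1]$, so it remains to consider small $\delta$.

Let $F$ be a facet on which the jump $J$ of $y_d$ (if $m=0$) or of its normal
derivative (if $m=1$) is not zero. Choose orthogonal coordinates $(x',t)$ with
$F\subset\{t=0\}$, and a real smooth $\psi(x')$, compactly supported in the interior
of $F$, with $\int_FJ\psi\neq0$. Let $H\in C_c^\infty(-1,1)$ be real. For $m=0$ we
take $H$ even with $H''(0)=1$, and for $m=1$ we require $H'(0)=1$. Put
$\varphi=\psi(x')H'(t/\delta)$.

For small $\delta$ the support of $\varphi$ meets no other facet. If
$F\subset\p\O$, then $m=0$ and $\varphi$ is odd in $t$. So in all cases $\varphi$
and $\Delta\varphi$ belong to $\HOz$. Let
\begin{equation*}
 \Xi=(1+\delta^4\Delta^2)\varphi=\delta\,\p_t\Theta,\qquad
 \Theta=(1+\delta^4\Delta^2)\big(\psi(x')H(t/\delta)\big).
\end{equation*}
The functions $\Xi$ and $\Theta$ are uniformly bounded and vanish for $|t|>\delta$.
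From \eqref{eq:Spectral} and $m+1$ integrations by parts on each simplex we obtain
\begin{equation}\label{eq:Test}
 (\tilde p,\Xi)=\delta^2(y_d,\Delta\varphi)
 =\pm\,\delta^{m+1}\int_FJ\psi+O(\delta^{m+\frac32}).
\end{equation}
On the other hand $(\tilde p,\Xi)=-\delta(\p_t\tilde p,\Theta)$, and therefore
\begin{equation*}
 |(\tilde p,\Xi)|\lesssim\delta^{\frac12}\min(\|\tilde p\|_\LT,\delta|\tilde p|_\HO).
\end{equation*}
This proves \eqref{eq:Lower2}.

Finally, $\|\tilde p\|_\LT^2=-\delta^2(\nabla\bar y,\nabla\tilde p)$ by
\eqref{eq:Spectral}. For type $0$ the left-hand side is at least $c\delta$, while
$\delta|\tilde p|_\HO\lesssim\delta^{1/2}$ by Lemma~\ref{lem:Upper}. This gives
\eqref{eq:Lower3}.
\end{proof}

\begin{theorem}\label{thm:Isotropic}
Let $y_d$ have type $0$ or $1$. Fix a degree $\ell$ and a shape regularity
constant. There exist $\epsilon_0,c>0$, depending on these data but not on $\beta$,
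with the following property. If $v$ is a piecewise polynomial of degree $\ell$ on a
shape regular triangulation of $\O$ with $N$ simplices, and
$\|\bar u-v\|_\LT\leq\epsilon_0\|\bar u\|_\LT$, then $N\geq c\beta^{-(d-1)/4}$.
\end{theorem}
\begin{proof}
We may assume that $\delta$ is small. Let $Q$ be the $L_2$ projection onto the
discontinuous piecewise polynomials, and let $\Xi$ be as above. On an element $K$
we have $\|Q\Xi\|_{L_2(K)}^2\lesssim|K|^{-1}\|\Xi\|_{L_1(K)}^2$. Given $M\geq1$,
this is at most $C(M\delta)^d$ if $\diam K\leq M\delta$, and at most
$CM^{-1}\|\Xi\|_{L_1(K)}$ otherwise. Hence
\begin{equation*}
 \|Q\Xi\|_\LT^2\lesssim\delta\,(M^dN\delta^{d-1}+M^{-1}).
\end{equation*}
By \eqref{eq:Test} and Lemma~\ref{lem:Upper},
\begin{equation*}
 c\,\delta^{\frac12}\|\tilde p\|_\LT\leq|(\tilde p,\Xi)|
 \leq C\delta^{\frac12}\|\tilde p-Q\tilde p\|_\LT+\|\tilde p\|_\LT\|Q\Xi\|_\LT .
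\end{equation*}
Fix a large $M$. If $N\delta^{d-1}$ is small enough, the last term can be absorbed,
and $\|\tilde p-Q\tilde p\|_\LT\geq2\epsilon_0\|\tilde p\|_\LT$ for a fixed
$\epsilon_0>0$. Since $\bar u$ is a multiple of $\tilde p$, the theorem follows.
\end{proof}

\section{An $hp$ Finite Element Method}\label{sec:Method}
\subsection{Coordinates on the Barycentric Subdivision}
Let $\cS$ be the barycentric subdivision of $\cT_0$. The vertices $o_0,\ldots,o_d$
of $S\in\cS$ are the barycenters of a chain of faces
$F_0\subset\cdots\subset F_d$ of $\cT_0$ with $\dim F_j=j$. Let $\xi_j$ be the
continuous piecewise affine function on $\cS$ that equals $1$ at the barycenters of
the faces of dimension $\geq j$ and $0$ at the other barycenters. Then $\xi_j$
vanishes on all faces of $\cT_0$ of dimension $<j$, and $S$ consists of the points
\begin{equation*}
 x=o_0+\sum_{j=1}^d\xi_j(o_j-o_{j-1}),\qquad 1=\xi_0\geq\xi_1\geq\cdots\geq\xi_d\geq0 .
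\end{equation*}
The substitution $\xi_j=r_1\cdots r_j$ defines the Duffy map \cite{Duffy}
$\Psi_S:[0,1]^d\to S$. We write $\hat v=v\circ\Psi_S$ and $\p_j=\p/\p r_j$. Since
$r_j=\xi_j/\xi_{j-1}$, we have
\begin{equation}\label{eq:Duffy}
 |\nabla v|\lesssim\sum_{j=1}^d\frac{|\p_j\hat v|}{\xi_{j-1}},\qquad
 |\p_j\Psi_S|\lesssim\xi_{j-1},\qquad dx\approx\xi_1\cdots\xi_{d-1}\,dr .
\end{equation}

The facets of $S$ are the images of $\{r_j=1\}$, $1\leq j\leq d$, and of
$\{r_d=0\}$. The last one, denoted by $S^0$, lies in $F_{d-1}$. The others pass
through the interior of $F_d$. The Duffy maps of two simplices agree on a common
facet.

\subsection{Two Finite Element Spaces}
The first space uses geometric refinement, as in \cite{GB}. Divide $[0,1]$ at the
points $2^{-1},\ldots,2^{-k}$ and divide $[0,1]^d$ into the corresponding boxes.
Let $\Vg_k$ consist of the continuous functions $v$ on $\bar\O$ that vanish on
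$\p\O$ and for which, for every $S$ and every box, $\hat v$ is a polynomial of
degree $\leq k$ in each variable.

Continuity forces $\p_j\hat v$ to vanish on $\{r_l=0\}$ for $l<j$. By
\eqref{eq:Duffy}, the members of $\Vg_k$ are therefore Lipschitz continuous, and
$\Vg_k\subset\HOz$. We have $\dim\Vg_k\lesssim k^{2d}$.

The second space uses one layer of elements of width about $n\delta$, as in
\cite{SS}. Set
\begin{equation*}
 \tau=\frac{n\delta}{6\diam\O}
\end{equation*}
and cut each $S$ along the hyperplanes $\xi_d=\tau$ and $\xi_{d-1}-\xi_d=\tau$.
Let $\Vl_n$ consist of the functions in $\HOz$ that are polynomials in $x$ of degree
$\leq2n+1$ on each piece. Then $\dim\Vl_n\lesssim n^d$.

\subsection{The Discrete Problem}
Fix a positive integer $\sigma$. For $n\geq1$ define
\begin{equation}\label{eq:Vn}
 V_n=\begin{cases}\Vg_{\sigma n}&\text{if }\delta\geq2^{-n},\\[2pt]
 \Vl_n&\text{if }\delta<2^{-n}.\end{cases}
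\end{equation}
In both cases $\dim V_n\lesssim(\sigma n)^{2d}$.

Let $\mathbb{P}_n$ be the space of possibly discontinuous piecewise polynomials of
degree $\leq n$ on $\cT_0$. We replace the data by an approximation
$g\in\mathbb{P}_n$ and compute $w_n\in V_n$ from
\begin{equation}\label{eq:Discrete}
 \cB(w_n,v)=(g,v)\qquad\forall\,v\in V_n .
\end{equation}
For $\omega=i$ and real $g$, the functions
\begin{equation}\label{eq:Output}
 y_n=\operatorname{Re}w_n\qquad\text{and}\qquad p_n=\delta^2\operatorname{Im}w_n
\end{equation}
form the standard Galerkin solution of \eqref{eq:KKT} with target $g$.

\section{Regularity Estimates}\label{sec:Regularity}
\subsection{Analyticity in Logarithmic Coordinates}
For each closed simplex $T\in\cT_0$ fix an open neighborhood $\cU_T$ in
$\mathbb{C}^d$. We assume in this subsection that
\begin{equation}\label{eq:Analytic}
 \text{each $f|_T$ extends holomorphically to $\cU_T$, with $|f|\leq M$ there.}
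\end{equation}
Constants may depend on the sets $\cU_T$. If $\lambda_0,\ldots,\lambda_d$ are the
barycentric coordinates of $T$, then
\begin{equation*}
 s_j=\log(\lambda_j/\lambda_0),\qquad1\leq j\leq d,
\end{equation*}
defines a diffeomorphism from the interior of $T$ onto $\mathbb{R}^d$, with
$dx\approx\lambda_0\cdots\lambda_d\,ds$.

\begin{theorem}\label{thm:Analytic}
Assume \eqref{eq:Analytic} and let $w=\cR f$. There exists $\kappa>0$, independent
of $\beta$ and $f$, such that
\begin{equation}\label{eq:Derivatives}
 \|\p_s^\alpha w\|_{L_2(T)}\lesssim M\kappa^{-|\alpha|}\alpha!
\end{equation}
for all $T\in\cT_0$, uniformly in the multi-index $\alpha$.
\end{theorem}
\begin{proof}
Let $\lambda_a$ be the hat function of the vertex $a$ of $\cT_0$, boundary vertices
included. For a vector $z=(z_a)$ define
\begin{equation*}
 \Phi_z(x)=\frac{\sum_ae^{z_a}\lambda_a(x)\,a}{\sum_ae^{z_a}\lambda_a(x)} .
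\end{equation*}
For real $z$ this map is continuous on $\bar\O$. It maps every closed face of
$\cT_0$, of any dimension, diffeomorphically onto itself, and its inverse is
$\Phi_{-z}$. Hence composition with $\Phi_z$ is an isomorphism of $\HOz$. A change
of variables shows that $W(z)=w\circ\Phi_z$ satisfies
\begin{equation}\label{eq:Pullback}
 \omega\delta^2(G_z\nabla W(z),\nabla v)+(J_zW(z),v)=(J_z\,f\circ\Phi_z,v)
 \qquad\forall\,v\in\HOz,
\end{equation}
where $J_z=\det D\Phi_z$ and $G_z=J_z(D\Phi_z)^{-1}(D\Phi_z)^{-t}$.

On each closed simplex the formula for $\Phi_z(x)$ is jointly holomorphic in
$(x,z)$ near $z=0$, and $\Phi_0$ is the identity. So we can choose $\kappa>0$ such
that, for complex $z$ with $\max_a|z_a|<2\kappa$, the set $\Phi_z(T)$ stays in a
compact subset of $\cU_T$ and
\begin{equation*}
 |G_z-I|\leq\tfrac14,\qquad|J_z-1|\leq\tfrac14 .
\end{equation*}
The maps $z\mapsto G_z$, $J_z$, $f\circ\Phi_z$ are then holomorphic with values in
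$L_\infty(\O)$. The parameter $\beta$ plays no role in this choice.

By \eqref{eq:Coercive}, the form on the left of \eqref{eq:Pullback} has modulus at
least $(2^{-1/2}-\frac14)\|v\|_\beta^2$ at $(v,v)$. Thus \eqref{eq:Pullback} defines
a holomorphic $\HOz$-valued extension of $W$ to this polydisc, and
$\|W(z)\|_\beta\lesssim M$.

Let $a_0,\ldots,a_d$ be the vertices of $T$. Put $z_{a_j}=z_j$ for $1\leq j\leq d$
and set all other components to zero. For real $z$ the map $\Phi_z$ acts on $T$ as
the translation $s\mapsto s+z$. Therefore $\p_z^\alpha W(0)=\p_s^\alpha w$ on $T$
in the sense of distributions, and \eqref{eq:Derivatives} is the Cauchy estimate
for $W$.
\end{proof}

\begin{lemma}\label{lem:Extension}
Assume \eqref{eq:Analytic} and let $w=\cR f$. There exists $\kappa_1>0$ such that,
for every $S\in\cS$, the function $\hat w$ extends holomorphically to the union of
the polydiscs
\begin{equation*}
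 \{\zeta\in\mathbb{C}^d:|\zeta_j-r_j|<\kappa_1r_j,\ 1\leq j\leq d\},
 \qquad r\in(0,1]^d .
\end{equation*}
On the polydisc centered at $r$ we have $|\hat w|\lesssim M(r_1\cdots r_d)^{-d/2}$.
\end{lemma}
\begin{proof}
Let $T=F_d$. The weight $\lambda_0\cdots\lambda_d$ varies by a bounded factor on
unit cubes in the variable $s$. On such a cube, \eqref{eq:Derivatives} and the
Sobolev inequality give
\begin{equation*}
 |\p_s^\alpha w|\lesssim M(\lambda_0\cdots\lambda_d)^{-\frac12}(2/\kappa)^{|\alpha|}\alpha! .
\end{equation*}
Hence $w$ extends holomorphically to the tube $|\operatorname{Im}s_j|<\kappa/4$. On
the polydisc of radius $\kappa/4$ about a real point, it is bounded by the value of
$CM(\lambda_0\cdots\lambda_d)^{-1/2}$ at that point.

Number the vertices of $T$ so that $F_j$ is spanned by the first $j+1$ of them.
With $\xi_{d+1}=0$ we have, on $S$,
\begin{equation*}
 \lambda_l=\sum_{j=l}^d\frac{\xi_j-\xi_{j+1}}{j+1}\geq\frac{\xi_l}{d+1} .
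\end{equation*}
In particular $\lambda_0\cdots\lambda_d\gtrsim\xi_d^{\,d}$. A complex perturbation
of $r$ of relative size $\kappa_1$ changes $\xi_j$ by $O(\kappa_1\xi_j)$. Since
$\lambda_l$ involves only $\xi_l\geq\cdots\geq\xi_d$, it changes by
$O(\kappa_1\lambda_l)$. Thus $s$ changes by $O(\kappa_1)$, and it suffices to take
$\kappa_1$ small.
\end{proof}

\subsection{Estimates up to the Faces}
Near the faces of $\cT_0$ we can afford to lose a power of $\beta$.

\begin{lemma}\label{lem:Holder}
There exists $\theta\in(0,\frac12]$ such that, for $f\in L_\infty(\O)$, $w=\cR f$
and $K=\beta^{-1}\|f\|_{L_\infty(\O)}$,
\begin{equation*}
 |w(x)-w(x')|\lesssim K|x-x'|^\theta\quad\text{on }\bar\O,\qquad
 |\nabla w|\lesssim K\xi_{d-1}^{\theta-1}\quad\text{in }\O .
\end{equation*}
\end{lemma}
\begin{proof}
We have $w=(\omega\delta^2)^{-1}\int_0^\infty e^{-t/(\omega\delta^2)}e^{-tA}f\,dt$.
Since $e^{-tA}$ preserves positivity and $\operatorname{Re}(1/\omega)\geq0$, it
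follows that $|w|\leq\delta^{-2}A^{-1}|f|\lesssim\delta^{-2}\|f\|_{L_\infty(\O)}$.
The equation then gives $|\Delta w|\lesssim K$. On a domain with a uniform exterior
cone condition, a function in $\HOz$ with bounded Laplacian is H\"older continuous
up to the boundary, with norm controlled by that bound \cite[Theorem~8.29]{GT}.
This is the first assertion.

Let $D$ be the distance from $x$ to the union of the faces of $\cT_0$ of dimension
$d-2$. Then $D\gtrsim\xi_{d-1}(x)$, because $\xi_{d-1}$ is Lipschitz continuous and
vanishes on that set. For small $c$, the ball of radius $cD$ about $x$ meets at most
one facet of $\cT_0$, so it meets $\p\O$ at most in a flat piece. The interior
gradient estimate for the Poisson equation, applied after an odd reflection if
necessary, gives
\begin{equation*}
 |\nabla w(x)|\lesssim D^{-1}KD^\theta+DK\lesssim KD^{\theta-1}.\qedhere
\end{equation*}
\end{proof}

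\section{Approximation Properties}\label{sec:Approximation}
\subsection{The Geometric Mesh}
\begin{lemma}\label{lem:Geometric}
Assume \eqref{eq:Analytic}. There exist $C,b_0>0$, depending only on $\cT_0$ and
the sets $\cU_T$, such that
\begin{equation*}
 \inf_{v\in\Vg_k}\|\cR f-v\|_\HO\leq CM\beta^{-1}e^{-b_0k}\qquad\forall\,k\geq1 .
\end{equation*}
\end{lemma}
\begin{proof}
Let $w=\cR f$, $K=M\beta^{-1}$ and $1\leq L\leq k$. On $[0,1]$ we interpolate
linearly at the endpoints of $[0,2^{-L}]$, and with degree $k$ at the
Chebyshev-Lobatto points of each interval $[2^{-l},2^{1-l}]$, $1\leq l\leq L$. Let
$\hat v$ be the tensor product interpolant of $\hat w$ on each $S$.

Interpolation commutes with restriction to the faces of $[0,1]^d$. On $\{r_l=0\}$
the function $\hat w$ is independent of $r_{l+1},\ldots,r_d$, hence so is $\hat v$.
Thus $\hat v$ defines a continuous function $v$ on $S$. These functions agree on
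common faces and vanish on $\p\O$, so $v\in\Vg_k$. We call a box
$I_1\times\cdots\times I_d$ of the interpolation mesh \emph{terminal} if some $I_j$
equals $[0,2^{-L}]$, and \emph{regular} otherwise.

\smallskip\noindent{\bf Regular boxes.}
Map the box affinely onto $[-1,1]^d$. By Lemma~\ref{lem:Extension}, $\hat w$ is then
holomorphic in a fixed product of Bernstein ellipses and bounded there by
$CM2^{d^2L/2}$. For such functions Chebyshev interpolants and their derivatives
converge geometrically, and the Lebesgue constants grow logarithmically
\cite[Chapters~8, 15 and 21]{Trefethen}. Applying these facts one variable at a
time, we get a $C^1$ error of at most $CM2^{d^2L/2}e^{-ck}$ on the reference box. By
\eqref{eq:Duffy}, the return to the variable $x$ costs at most a factor $C2^{dL}$.
Hence
\begin{equation}\label{eq:Regular}
 |\nabla(w-v)|\lesssim M2^{d^2L}e^{-ck}
\end{equation}
on the image of the box.

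\smallskip\noindent{\bf Terminal boxes.}
Here we bound $w$ and $v$ separately. By Lemma~\ref{lem:Holder} and
\eqref{eq:Duffy}, the integral of $|\nabla w|^2$ over the images of all terminal
boxes is at most
\begin{equation}\label{eq:TerminalW}
 CK^2\int_{\{\min_jr_j\leq2^{-L}\}}(r_1\cdots r_{d-1})^{2\theta-1}\,dr
 \lesssim K^22^{-2\theta L}.
\end{equation}

Fix a terminal box. Let $\rho_j=\max I_j$, $h_j=\rho_1\cdots\rho_j$ and $h_0=1$.
Then $|I_j|\approx\rho_j$ and $h_d\leq2^{-L}$. We claim that on this box
\begin{equation}\label{eq:Claim}
 |\p_j\hat v|/\xi_{j-1}\lesssim k^{d+2}Kh_{d-1}^{\theta-1},\qquad1\leq j\leq d .
\end{equation}
Suppose $l<j$ and $I_l=[0,2^{-L}]$. Then $\p_j\hat v$ is linear in $r_l$ and
vanishes at $r_l=0$, so the left-hand side of \eqref{eq:Claim} does not depend on
$r_l$. We may therefore restrict ourselves to the face of the box where $r_l=\rho_l$
for all such $l$. On that face $\xi_{j-1}\approx h_{j-1}$. The Markov inequality and
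the bound on the Lebesgue constants give
\begin{equation*}
 |\p_j\hat v|/\xi_{j-1}\lesssim k^{d+2}h_j^{-1}\osc_j ,
\end{equation*}
where $\osc_j$ is the largest oscillation of $\hat w$ along a segment of that face
in the direction $r_j$.

By \eqref{eq:Duffy}, the image of such a segment has length at most $Ch_j$. If
$j\leq d-1$, the H\"older estimate gives $\osc_j\lesssim Kh_j^\theta$, and we have
$h_j\geq h_{d-1}$. If $j=d$, then $\xi_{d-1}\approx h_{d-1}$ on the segment, and the
gradient estimate gives $\osc_d\lesssim Kh_{d-1}^{\theta-1}h_d$. This proves
\eqref{eq:Claim}.

The image of the box has volume at most $Ch_1\cdots h_d\leq Ch_{d-1}h_d$. Since
$\theta\leq\frac12$, the integral of $|\nabla v|^2$ over it is at most
\begin{equation}\label{eq:TerminalV}
 Ck^{2d+4}K^2h_{d-1}^{2\theta-1}h_d\leq Ck^{2d+4}K^2h_d^{2\theta}
 \leq Ck^{2d+4}K^22^{-2\theta L}.
\end{equation}

There are $O(k^d)$ boxes. Collecting \eqref{eq:Regular}, \eqref{eq:TerminalW} and
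\eqref{eq:TerminalV}, we find
\begin{equation*}
 |w-v|_\HO\lesssim M\big(2^{d^2L}e^{-ck}+\beta^{-1}k^{2d+2}2^{-\theta L}\big).
\end{equation*}
Take $L=\lceil\eta k\rceil$ with a small fixed $\eta>0$ and apply the Friedrichs
inequality.
\end{proof}

\subsection{The Layer Mesh}
\begin{lemma}\label{lem:Layer}
Let $m\in\{0,1\}$, $n\geq1$ and $g\in\mathbb{P}_n\cap X_m$. Then
\begin{equation*}
 \inf_{v\in\Vl_n}\|\cR g-v\|_\beta\lesssim
 \delta^{m+\frac12}\big(n\delta^{\frac12}+e^{-cn}\big)\max_{T\in\cT_0}\|g\|_{C^3(T)} .
\end{equation*}
\end{lemma}
\begin{proof}
We normalize $g$ so that the maximum equals $1$. Let $\mu=1$ if $\omega=1$ and
$\mu=e^{-i\pi/4}$ if $\omega=i$. Then $\omega\mu^2=1$ and
$\operatorname{Re}\mu>0$.

\smallskip\noindent{\bf A discontinuous approximation.}
On $S\in\cS$ let $t=\eta_S\xi_d$ be the distance to the hyperplane of $F_{d-1}$, and
let $\nu=\nabla t$. The number $\eta_S\leq\diam\O$ depends only on $F_{d-1}$ and
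$F_d$. If $S^0$ is an interior facet, we mark the quantities on its other side by a
prime. Define $\gamma_S$ on $S^0$ by the following table.
\begin{equation*}
\begin{array}{c|cc}
 &S^0\not\subset\p\O&S^0\subset\p\O\\ \hline
 m=0&(g'-g)/2&-g\\
 m=1&(\p_\nu g+\p_{\nu'}g')/(2\mu)&0
\end{array}
\end{equation*}
Extend $\gamma_S$ to $S$ as a function of $\xi_1,\ldots,\xi_{d-1}$ only. It is a
polynomial of degree $\leq n$ with $\|\gamma_S\|_{C^2(S)}\lesssim1$. Put
\begin{equation*}
 v_*=g+\delta^m\gamma_Se^{-\mu t/\delta}\qquad\text{on }S .
\end{equation*}

For $\varphi\in\HOz$ we integrate by parts in $\cB(v_*,\varphi)-(g,\varphi)$ on each
$S$. Since $\omega\mu^2=1$, the volume residual is
\begin{equation*}
 v_*-\omega\delta^2\Delta v_*-g
 =-\omega\delta^2\Delta g
 +\omega\delta^m(2\mu\delta\,\p_\nu\gamma_S-\delta^2\Delta\gamma_S)e^{-\mu t/\delta}
 =O(\delta^{m+1}).
\end{equation*}
On an interior facet $S^0$ the jump of the normal derivative of $v_*$ is
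\begin{equation*}
 \p_\nu g+\p_{\nu'}g'-\mu\delta^{m-1}(\gamma_S+\gamma_{S'})+O(\delta^m)=O(\delta^m).
\end{equation*}
Across the other facets of $S$ the function $g$ is smooth, and $t$ is a nonconstant
affine function on them. There the jump is $O(\delta^{m-1}e^{-ct/\delta})$, and its
$L_2$ norm is $O(\delta^{m-1/2})$. The jumps enter with the factor $\delta^2$, so
\eqref{eq:Trace} yields
\begin{equation}\label{eq:LayerResidual}
 |\cB(v_*,\varphi)-(g,\varphi)|\lesssim\delta^{m+1}\|\varphi\|_\beta
 \qquad\forall\,\varphi\in\HOz .
\end{equation}

\smallskip\noindent{\bf A conforming approximation.}
Let $R=\eta_S\tau/\delta$, so that $cn\leq R\leq n/6$. Let $P$ be the Taylor
polynomial of degree $n$ of $e^{-\mu\varrho}$ at $\varrho=0$. On $[0,R]$ the errors
of $P$ and $P'$ are at most $R^n/n!\leq2^{-n}$. Define
\begin{equation*}
 E_S(\varrho)=P(\varrho)-P(R)\varrho/R\quad\text{for }\varrho\leq R,\qquad
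 E_S(\varrho)=0\quad\text{for }\varrho\geq R .
\end{equation*}
Then $E_S$ is continuous, $E_S(0)=1$, and
$\|E_S-e^{-\mu\varrho}\|_{H^1(0,\infty)}\lesssim e^{-cn}$. With the continuous
functions
\begin{equation*}
 \chi=\min\big(1,(\xi_{d-1}-\xi_d)/\tau\big),\qquad\chi_0=\max(0,1-\xi_d/\tau),
\end{equation*}
we set, on each $S$,
\begin{equation*}
 v=g+\delta^m\chi\gamma_SE_S(t/\delta)-(1-m)(1-\chi)\chi_0\,g .
\end{equation*}
This is a polynomial of degree $\leq2n+1$ on each piece of $S$.

We check continuity on the three kinds of facets.
\begin{itemize}
\item On $S^0$ with $m=0$, we have $v=\chi(g+g')/2$ in the interior and $v=0$ on
$\p\O$. With $m=1$, we have $v=g+\delta\chi\gamma_S$, which is single-valued and
vanishes on $\p\O$.
\item On the facet $\xi_d=\xi_{d-1}$ we have $\chi=0$, and the neighboring simplex
lies in the same $F_d$.
\item Across a facet $\xi_j=\xi_{j-1}$ with $j<d$, the faces $F_{d-1}$ and $F_d$ do
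not change. Hence $t$, $E_S$ and $\gamma_S$ agree from both sides.
\end{itemize}
Therefore $v\in\Vl_n$.

Now
\begin{equation*}
 \delta^{-m}(v-v_*)=\chi\gamma_S\big(E_S(t/\delta)-e^{-\mu t/\delta}\big)
 -(1-\chi)\big(\gamma_Se^{-\mu t/\delta}+(1-m)\chi_0g\big),
\end{equation*}
and $\delta|\nabla\chi|+\delta|\nabla\chi_0|\lesssim1$. The first term has norm
$\|\cdot\|_\beta$ at most $C\delta^{1/2}e^{-cn}$. The second term vanishes unless
$\xi_{d-1}-\xi_d<\tau$. This term and $\delta$ times its gradient are bounded by $C$
where $\xi_d<\tau$, and by $Ce^{-ct/\delta}$ elsewhere. Its squared norm is thus at
most $C\tau(\tau+\delta)\lesssim(n\delta)^2$. We conclude that
\begin{equation*}
 \|v-v_*\|_\beta\lesssim\delta^m\big(\delta^{\frac12}e^{-cn}+n\delta\big).
\end{equation*}
The lemma follows from this estimate, \eqref{eq:Coercive}, \eqref{eq:Residual} and
\eqref{eq:LayerResidual}.
\end{proof}

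\section{Convergence Analysis}\label{sec:Convergence}
\subsection{An Estimate on the Scale of the Layers}
\begin{theorem}\label{thm:Scaled}
There exist $\sigma_0,b,C>0$, depending only on $\cT_0$, such that the following
holds for $\sigma\geq\sigma_0$, $\omega\in\{1,i\}$, $\beta\in(0,1]$ and $n\geq1$.
If $m\in\{0,1\}$, $f\in X_m$ and $g\in\mathbb{P}_n\cap X_m$, then the solution of
\eqref{eq:Discrete} satisfies
\begin{equation}\label{eq:Scaled}
 \|(\cR f-w_n)-(f-g)\|_\beta\leq
 C\delta^{m+\frac12}\big(e^{-bn}\|f\|_\LT+\|f-g\|_{X_m}\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\cU_T$ be the set of points of $\mathbb{C}^d$ at distance less than $1$ from
$T$. The classical polynomial inequalities of Bernstein, Markov and Nikolskii give
\begin{equation}\label{eq:Polynomial}
 \sup_{\cU_T}\big|g|_T\big|\leq C_1^n\|g\|_{L_2(T)},\qquad
 \|g\|_{C^3(T)}\lesssim n^{d+6}\|g\|_{L_2(T)} .
\end{equation}
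We first show that
\begin{equation}\label{eq:Galerkin}
 \|\cR g-w_n\|_\beta\lesssim\delta^{m+\frac12}e^{-bn}\|g\|_\LT .
\end{equation}

\smallskip\noindent{\bf The case where $\delta\geq2^{-n}$.}
Here $\beta^{-1}\leq2^{6n}\delta^{3/2}$. By quasi-optimality,
Lemma~\ref{lem:Geometric} and \eqref{eq:Polynomial},
\begin{equation*}
 \|\cR g-w_n\|_\beta\lesssim\delta^{\frac32}\big(2^6C_1e^{-b_0\sigma}\big)^n\|g\|_\LT .
\end{equation*}
Because $b_0$ does not depend on $\beta$, we can fix $\sigma_0$ with
$2^6C_1e^{-b_0\sigma_0}\leq\frac12$.

\smallskip\noindent{\bf The case where $\delta<2^{-n}$.}
By quasi-optimality, Lemma~\ref{lem:Layer} and \eqref{eq:Polynomial},
\begin{equation*}
 \|\cR g-w_n\|_\beta\lesssim
 \delta^{m+\frac12}n^{d+6}\big(n2^{-n/2}+e^{-cn}\big)\|g\|_\LT .
\end{equation*}

So \eqref{eq:Galerkin} holds in both cases. The function on the left of
\eqref{eq:Scaled} is the sum of $\cR g-w_n$ and $\cR(f-g)-(f-g)$. We bound the
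latter by Lemma~\ref{lem:Upper} and use
$\|g\|_\LT\leq\|f\|_\LT+\|f-g\|_{X_m}$.
\end{proof}

From now on $\sigma\geq\sigma_0$ is fixed.

\subsection{Relative Errors}
\begin{theorem}\label{thm:Relative}
Let $y_d$ have type $0$, $1$ or $2$. Put $m=0$ for type $0$ and $m=1$ otherwise.
Let $g\in\mathbb{P}_n\cap X_m$ be real, let $(y_n,p_n)$ be given by
\eqref{eq:Output}, and set
\begin{equation*}
 \cE=e^{-bn}+\|y_d-g\|_{X_m}.
\end{equation*}
There exists $C_*$, depending only on $\cT_0$ and $y_d$, such that for all
$\beta\in(0,1]$
\begin{equation}\label{eq:State}
 \frac{\|\bar y-y_n\|_\LT}{\|\bar y\|_\LT}+\frac{|\bar y-y_n|_\HO}{|\bar y|_\HO}
 \leq C_*\cE .
\end{equation}
If $y_d$ has type $0$ or $1$, then also
\begin{equation}\label{eq:Adjoint}
 \frac{\|\bar p-p_n\|_\LT}{\|\bar p\|_\LT}+\frac{|\bar p-p_n|_\HO}{|\bar p|_\HO}
 \leq C_*\cE .
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:Scaled} with $\omega=i$ and $f=y_d$, and let the constants
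depend on $y_d$. The real part of \eqref{eq:Scaled} gives
\begin{equation*}
 \|\bar y-y_n\|_\LT\lesssim\cE,\qquad
 |\bar y-y_n|_\HO\lesssim(1+\delta^{m-\frac12})\cE .
\end{equation*}
Together with \eqref{eq:Lower1} and \eqref{eq:Lower3} this proves \eqref{eq:State}.
Since $y_d-g$ is real, the imaginary part of \eqref{eq:Scaled} gives
\begin{equation*}
 \|\tilde p-\delta^{-2}p_n\|_\beta\lesssim\delta^{m+\frac12}\cE ,
\end{equation*}
and \eqref{eq:Adjoint} follows from \eqref{eq:Lower2}.
\end{proof}

\begin{remark}
Piecewise polynomials are dense in $X_0$. So for every target of type $0$ we can
choose $g=g_n$ such that the four relative errors tend to zero as $n\to\infty$,
uniformly in $\beta\in(0,1]$. Only piecewise $H^1$ regularity is needed for this.
\end{remark}

For a target of type $2$ the function $\tilde p$ is too small for
\eqref{eq:Scaled} to control its relative error. In this case $y_d$ belongs to the
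domain of $A$, and \eqref{eq:Spectral} gives
\begin{equation}\label{eq:Shift}
 \bar u=(1+\beta A^2)^{-1}(-\Delta y_d).
\end{equation}
Thus the optimal control for $y_d$ is the optimal \emph{state} for the nonzero
target $-\Delta y_d$. We therefore solve \eqref{eq:Discrete} a second time, with the
same matrix and an approximation of $-\Delta y_d$. We call the real part of the
solution $u_n$ and set
\begin{equation}\label{eq:Output2}
 p_n=-\beta u_n .
\end{equation}
If $-\Delta y_d$ has one of the three types, then \eqref{eq:State} for that target
bounds the relative errors of this $p_n$.

\subsection{Piecewise Analytic Targets}
\begin{lemma}\label{lem:Data}
Let $f$ be real and piecewise analytic. There exist real $g_n\in\mathbb{P}_n$ with
$\|f-g_n\|_{H^2(\cT_0)}\leq Ce^{-cn}$, where $c$ and $C$ depend on $f$. If
$f\in\HOz$, we can choose $g_n\in\HOz$.
\end{lemma}
\begin{proof}
A function analytic near a closed simplex can be approximated uniformly on it by
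polynomials at a geometric rate \cite{Siciak}. By the Markov inequality the same is
true in $C^2$. This proves the first assertion.

Let $f\in\HOz$, so that $f$ is continuous on $\bar\O$. For each face
$F\not\subset\p\O$ of $\cT_0$, of any dimension, fix a vertex $a_F$ of $F$ and put
\begin{equation*}
 \Lambda_F=\prod_{a\in F}\lambda_a,\qquad\pi_F=a_F+\sum_{a\in F}\lambda_a(a-a_F),
\end{equation*}
where $a$ runs through the vertices of $F$. The function $\Lambda_F$ vanishes on
every face that does not contain $F$, in particular on $\p\O$. The map $\pi_F$ is a
continuous piecewise affine retraction of $\bar\O$ onto $F$.

Suppose $f$ vanishes on all faces of dimension $<j$. On a face $F\not\subset\p\O$
of dimension $j$ we then have $f=\Lambda_Fq_F$, with $q_F$ analytic on the closed
face. Subtracting the functions $\Lambda_F\,(q_F\circ\pi_F)$ makes $f$ vanish on all
faces of dimension $j$. By induction on $j=0,\ldots,d$ we obtain
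\begin{equation*}
 f=\sum_F\Lambda_F\,(q_F\circ\pi_F).
\end{equation*}
For $n>d$ we replace each $q_F$ by a polynomial approximation of degree $n-d-1$.
For $n\leq d$ we take $g_n=0$.
\end{proof}

\begin{theorem}\label{thm:Main}
Let $y_d\neq0$ be real and piecewise analytic. Approximate the data as in
Lemma~\ref{lem:Data}. Define $(y_n,p_n)$ by \eqref{eq:Output}, except that $p_n$ is
defined by \eqref{eq:Output2} if $y_d\in H^2(\O)\cap\HOz$. There exist
$C_*,b_*>0$, independent of $\beta\in(0,1]$ and $n$, such that
\begin{equation}\label{eq:Main}
\begin{split}
 &\frac{\|\bar y-y_n\|_\LT}{\|\bar y\|_\LT}+\frac{|\bar y-y_n|_\HO}{|\bar y|_\HO}\\
 &\qquad+\frac{\|\bar p-p_n\|_\LT}{\|\bar p\|_\LT}
 +\frac{|\bar p-p_n|_\HO}{|\bar p|_\HO}\leq C_*e^{-b_*n}.
\end{split}
\end{equation}
Consequently a relative accuracy $\epsilon\in(0,\frac12)$ is reached with
$O(|\log\epsilon|^{2d})$ unknowns. Given $\delta$ and the coefficients of the
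polynomial data, the computation takes $O(|\log\epsilon|^{6d})$ operations in exact
real arithmetic. Both bounds are uniform in $\beta\in(0,1]$.
\end{theorem}
\begin{proof}
A nonzero piecewise analytic function has one of the three types. If $y_d$ has
type $2$, then $-\Delta y_d$ is again nonzero and piecewise analytic. So
\eqref{eq:Main} follows from Theorem~\ref{thm:Relative}, Lemma~\ref{lem:Data} and
\eqref{eq:Shift}, and $n=O(|\log\epsilon|)$ suffices.

The element integrals for $\Vg_{\sigma n}$ are integrals of Laurent polynomials in
$r$ over dyadic boxes. No negative power of $r_l$ occurs on a box that meets
$\{r_l=0\}$. The element integrals for $\Vl_n$ are integrals of polynomials over
polytopes with a bounded number of vertices. All of them are available in closed
form, with $\log2$ as the only transcendental constant.

There are $O(n^d)$ elements with $O(n^d)$ shape functions each, so the element
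matrices cost $O(n^{5d})$ operations. Imposing the continuity conditions and solving
\eqref{eq:Discrete} by Gaussian elimination involves matrices of order $O(n^{2d})$
and costs $O(n^{6d})$ operations.
\end{proof}

\begin{remark}
Both targets of \cite[Example~2.5]{BLS} on the unit square are covered. The target
$y_d=1$ has type $0$. The target $y_d=x_1(1-x_1)x_2(1-x_2)$ has type $2$, and
$-\Delta y_d$ has type $0$. For the latter, \eqref{eq:Shift} and \eqref{eq:Lower3}
give $|\bar u|_\HO\geq c\beta^{-1/8}$. So the control develops a layer although the
target satisfies the boundary condition.
\end{remark}

\begin{remark}\label{rem:Scalar}
Take $\omega=1$ and $m=0$ in Theorem~\ref{thm:Scaled}. Let $w\in\HOz$ solve
$-\delta^2\Delta w+w=f$ with piecewise analytic $f$, and choose $g$ by
Lemma~\ref{lem:Data}. Then
\begin{equation*}
 \|w-w_n\|_\LT+\delta^{\frac12}|w-w_n|_\HO\leq Ce^{-cn},\qquad\dim V_n\leq Cn^{2d},
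\end{equation*}
with constants that depend on $f$ but not on $\delta\in(0,1]$. This is robust
exponential convergence in the balanced norm on Lipschitz polytopes of any dimension
$d\geq2$.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
For nonzero piecewise analytic targets, the model problem of \cite{BLS} can be
solved to a prescribed relative accuracy at a cost that is polylogarithmic in the
tolerance and independent of $\beta\in(0,1]$. Convexity is not needed, and neither
is any compatibility between the target and the boundary condition.

The result has several limitations. The discontinuities of the target must lie on
the facets of a fixed triangulation, so curved interfaces are not covered. The
threshold $\sigma_0$ and the other constants have not been computed, and we report
no numerical experiments. In terms of the number $N$ of unknowns, \eqref{eq:Main}
gives the rate $\exp(-cN^{1/(2d)})$. For $d=3$ this is slower than the rate
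$\exp(-cN^{1/5})$ obtained in \cite{SchSch} for problems without a small parameter.

Finally, the operation count refers to a direct solver and ignores rounding errors.
The stability estimate \eqref{eq:Coercive} holds on $V_n$, so the block-diagonal
preconditioning of \cite{BLS} reduces the iterative solution of \eqref{eq:Discrete}
to a scalar reaction-diffusion problem on $V_n$. We have not constructed a uniformly
convergent multigrid method for that problem.

\end{document}
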